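\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\def\Om{\Omega}
\def\RR{\mathbb R}
\def\E{\mathcal E}
\def\M{\mathscr M}
\DeclareMathOperator{\dive}{div}
\newtheorem{Thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{An elementary existence proof for optimal coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the choice of the coefficient $a$ in the Dirichlet problem
$-\dive(a\nabla u)=f$ that minimizes the compliance plus a convex penalty.
Buttazzo, Casado-D\'{\i}az and Maestre showed that a superlinear penalty
yields an optimal coefficient in $L^1$, even when $f$ is a measure. We first
prove their theorem from the completeness of $L^2$ and Fatou's lemma, with no
use of weak topologies or of uniform integrability. We then adapt the
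argument to penalties of linear growth.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

When the coefficient of an elliptic equation is a design variable, the first
question is whether a best design exists. For the compliance with a convex
superlinear penalty the answer is positive: this is the main existence theorem
of Buttazzo, Casado-D\'{\i}az and Maestre \cite[Theorem 2.1]{BCM}. In
Section~\ref{comp} we give a simpler proof of it under the same assumptions,
and we also prove its counterpart for linear growth, \cite[Theorem 2.2]{BCM}.

The argument of \cite{BCM}, recalled in the later survey \cite{BCM2}, is brief
because it relies on three general results: the de la Vall\'ee Poussin
criterion, the Dunford--Pettis theorem, and the weak lower semicontinuity of
convex integral functionals. The earlier argument of \cite[Theorem 3.3]{BGL}
relies instead on weak* compactness and on a semicontinuity theorem for
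functionals of measures. In the superlinear case we replace all these results
by the identity
\begin{equation}\label{square}
\big(e^{-a}-e^{-b}\big)^2=e^{-2a}+e^{-2b}-2e^{-2\,\frac{a+b}{2}},
\end{equation}
which produces an optimizing sequence that converges almost everywhere.

The idea of obtaining pointwise convergence by optimizing an exponential over
nested convex sets is taken from Delbaen and Schachermayer
\cite[Lemma A1.1]{DS}, whose lemma is a variant of the theorem of Koml\'os
\cite{Kom}. Its use for existence proofs is familiar in mathematical finance
(see \cite{KS}, and \cite{Zit} for an abstract treatment). Identity
\eqref{square} acts as the parallelogram law does in the Hilbert space version
of that lemma (see the appendix of \cite{BSV}). Our contribution is only to
apply this idea to optimal coefficients, in a form that takes one computation.
None of the results just mentioned is used below.

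\subsection{Setting of the problem}
Let $\Om\subset\RR^d$ be open and bounded, let $f$ be a finite signed measure,
and let $\psi:[0,+\infty)\to[0,+\infty]$ be convex and lower semicontinuous.
The coefficients range over the set $L^1_+(\Om)$ of nonnegative integrable
functions, and $C^1_0(\Om)$ denotes the $C^1$ functions with compact support
in $\Om$ (see Remark~\ref{conv} for these conventions). We define
$$F(a,u)=\frac12\int_\Om\big(a|\nabla u|^2-\psi(a)\big)\,dx-\int u\,df,
\qquad \E(a)=\inf_{u\in C^1_0(\Om)}F(a,u).$$
If $f\in L^2(\Om)$ and $a$ lies between two positive constants, then
$$-2\E(a)=\int_\Om\big(fu_a+\psi(a)\big)\,dx,$$
where $u_a\in H^1_0(\Om)$ solves $-\dive(a\nabla u_a)=f$. The problem is
therefore to maximize $\E$. As an infimum of concave functions of $a$, the
functional $\E$ is concave, and
\begin{equation}\label{upper}
\E(a)\le F(a,0)=-\frac12\int_\Om\psi(a)\,dx\le0.
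\end{equation}

\section{The compliance problem}\label{comp}

We begin with penalties satisfying
\begin{equation}\label{superl}
\lim_{s\to+\infty}\frac{\psi(s)}{s}=+\infty.
\end{equation}
Since $\psi\ge0$, for each $t\ge0$ there is then a constant $C_t$ such that
\begin{equation}\label{affine}
\psi(s)-ts\ge-C_t\qquad\text{for all }s\ge0.
\end{equation}

\begin{Thm}\label{main}
Assume \eqref{superl}. If $\E$ is not identically $-\infty$ on $L^1_+(\Om)$,
then it attains its maximum on $L^1_+(\Om)$.
\end{Thm}

\begin{proof}
By \eqref{upper}, $m=\sup\E$ is finite. Set
$$K_n=\Big\{a\in L^1_+(\Om)\ :\ \E(a)\ge m-\frac1n\Big\},\qquad
\gamma_n=\inf_{a\in K_n}\int_\Om e^{-2a}\,dx.$$
The sets $K_n$ are nonempty, convex and decreasing, so $\gamma_n$ increases to
a limit $\gamma\le|\Om|$. Choose $a_n\in K_n$ with
$\int_\Om e^{-2a_n}\,dx\le\gamma+1/n$. For $l\ge n$ the midpoint $(a_n+a_l)/2$
lies in $K_n$, and \eqref{square} gives
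$$\int_\Om\big(e^{-a_n}-e^{-a_l}\big)^2\,dx\le2\Big(\gamma+\frac1n\Big)-2\gamma_n.$$
Thus $(e^{-a_n})$ is a Cauchy sequence in $L^2(\Om)$, and a subsequence
converges almost everywhere. Along this subsequence, $a_n$ converges a.e.\ to
a measurable function $\bar a:\Om\to[0,+\infty]$.

By Fatou's lemma, \eqref{affine} and \eqref{upper},
$$\int_\Om\bar a\,dx\le\liminf_n\int_\Om\big(\psi(a_n)+C_1\big)\,dx
\le-2m+C_1|\Om|,$$
so $\bar a\in L^1_+(\Om)$. Fix $u\in C^1_0(\Om)$. By \eqref{affine} with
$t=\|\nabla u\|_\infty^2$, the functions $\psi(a_n)-a_n|\nabla u|^2$ are
bounded below by $-C_t$. Fatou's lemma and the lower semicontinuity of $\psi$
yield
$$F(\bar a,u)\ge\limsup_nF(a_n,u)\ge\lim_n\E(a_n)=m.$$
Taking the infimum over $u$, we obtain $\E(\bar a)=m$.
\end{proof}

\begin{Rem}
The construction also identifies the maximizer it selects. By dominated
convergence $\int_\Om e^{-2\bar a}\,dx=\gamma$. If $b$ is any maximizer, then
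$(\bar a+b)/2$ lies in every $K_n$, and \eqref{square} gives
$$\int_\Om\big(e^{-\bar a}-e^{-b}\big)^2\,dx
\le\int_\Om e^{-2b}\,dx-\int_\Om e^{-2\bar a}\,dx.$$
Hence $\bar a$ is the unique maximizer of $\E$ for which
$\int_\Om e^{-2a}\,dx$ is smallest.
\end{Rem}

We turn to penalties satisfying
\begin{equation}\label{ling}
\lim_{s\to+\infty}\frac{\psi(s)}{s}=k\in(0,+\infty).
\end{equation}
Now \eqref{affine} holds for $0\le t<k$. Moreover, the difference quotients of
$\psi$ based at any point where $\psi$ is finite increase to $k$, so that
\begin{equation}\label{slope}
\psi(s+r)\le\psi(s)+kr\qquad\text{for all }s,r\ge0.
\end{equation}
Coefficients may concentrate, and they are taken in the set $\M(\Om)$ of finite
nonnegative Borel measures on $\Om$. Writing $\mu=\mu^a\,dx+\mu^s$ for the
Lebesgue decomposition, we set, as in \cite{BGL} and \cite{BCM2},
$$\Psi(\mu)=\int_\Om\psi(\mu^a)\,dx+k\,\mu^s(\Om),$$
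$$F(\mu,u)=\frac12\int_\Om|\nabla u|^2\,d\mu-\frac12\Psi(\mu)-\int u\,df,
\qquad\E(\mu)=\inf_{u\in C^1_0(\Om)}F(\mu,u).$$
Since $\mu^a$ and $\mu^s$ depend linearly on $\mu$, the functional $\E$ is
again concave, and $\E\le-\Psi/2\le0$. To obtain a limit measure we need one
more classical fact: a sequence $(\mu_n)$ in $\M(\Om)$ with bounded masses has
a subsequence converging to some $\mu\in\M(\Om)$ against all functions in
$C_c(\Om)$, and along it $\mu(\Om)\le\liminf_n\mu_n(\Om)$.

\begin{Thm}\label{linear}
Assume \eqref{ling}. If $\E$ is not identically $-\infty$ on $\M(\Om)$, then
it attains its maximum on $\M(\Om)$.
\end{Thm}

\begin{proof}
Let $m=\sup\E$. The sets
$$K_n=\big\{\mu^a\ :\ \mu\in\M(\Om),\ \E(\mu)\ge m-1/n\big\}$$
are nonempty, convex and decreasing, which is all that was used in the first
paragraph of the proof of Theorem~\ref{main}. We thus obtain measures $\mu_n$
with $\E(\mu_n)\to m$ whose densities $a_n=\mu_n^a$ converge a.e.\ to some
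$\bar a:\Om\to[0,+\infty]$. For $0<t<k$ we have
\begin{equation}\label{split}
\Psi(\mu_n)\ge\int_\Om\big(\psi(a_n)-ta_n\big)\,dx+t\,\mu_n(\Om).
\end{equation}
The left-hand side is at most $-2\E(\mu_n)$, so by \eqref{affine} the masses
$\mu_n(\Om)$ are bounded. Passing to a subsequence, we let $\mu$ be the limit
of $\mu_n$. Fatou's lemma gives
$\int_\Om\varphi\bar a\,dx\le\int_\Om\varphi\,d\mu$ for every nonnegative
$\varphi\in C_c(\Om)$. Hence $\bar a$ is integrable and $\nu=\mu-\bar a\,dx$
is a nonnegative measure. Applying Fatou's lemma in \eqref{split}, we get
$$\liminf_n\Psi(\mu_n)\ge\int_\Om\big(\psi(\bar a)-t\bar a\big)\,dx+t\,\mu(\Om)
=\int_\Om\psi(\bar a)\,dx+t\,\nu(\Om).$$
We let $t\to k$ and use \eqref{slope}:
$$\liminf_n\Psi(\mu_n)\ge\int_\Om\big(\psi(\bar a)+k\nu^a\big)\,dx
+k\,\nu^s(\Om)\ge\Psi(\mu).$$
For $u\in C^1_0(\Om)$ the function $|\nabla u|^2$ belongs to $C_c(\Om)$.
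Therefore $F(\mu,u)\ge\limsup_nF(\mu_n,u)\ge m$, and $\E(\mu)=m$.
\end{proof}

\begin{Rem}\label{conv}
Our conventions do not restrict the statements of \cite{BCM}. The lower
semicontinuity of $\psi$ is used tacitly there and is assumed explicitly in
\cite{BCM2}. It cannot be omitted: if $f=0$, $\psi(0)=1$ and $\psi(s)=s^2$ for
$s>0$, then $\E<0$ everywhere while $\sup\E=0$.

Also, $\E$ does not change if $C^1_0(\Om)$ is read as the space of functions in
$C^1(\overline\Om)$ that vanish on $\partial\Om$. Indeed, take
$G_\delta\in C^1(\RR)$ vanishing on $[-\delta,\delta]$, with
$0\le G_\delta'\le1$ and $|G_\delta(s)-s|\le2\delta$. For $u$ in the larger
space, $G_\delta(u)$ has compact support in $\Om$, satisfies
$|\nabla G_\delta(u)|\le|\nabla u|$, and tends uniformly to $u$ as
$\delta\to0$.
\end{Rem}

\begin{Rem}
The proofs depend on the concavity of $\E$, a property of the compliance that
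general costs do not share. The nonexistence example of
\cite[Section 4]{BCM} concerns a different cost. It is independent of the two
existence theorems, and we do not reprove it here.
\end{Rem}

\end{document}
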